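# Approximating the Quantum Stein Exponent Against Two Full-Rank Alternatives Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein exponent against a composite iid alternative is given by the regularized relative entropy formula of Berta, Brandão and Hirche. We determine how hard this formula is to evaluate when the alternative is a finite set of full-rank states and all states are given as explicit rational matrices. Approximating the exponent within a constant additive error is PSPACE-complete, already for a pure null state and two alternatives. Unless PSPACE equals the polynomial hierarchy, the regularization therefore cannot be replaced by a fixed number of polynomial-size optimizations of an efficiently computable function. For the lower bound we encode an interactive proof in a polynomially convex hull and compress its description into two density matrices. The upper bound follows from an explicit convergence rate for the regularization. We also prove PSPACE-hardness for the composite Chernoff exponent at inverse polynomial accuracy, and for a domination problem for three operators raised by Frenkel, Mosonyi, Vrana and Weiner.

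## 1. Overview of results

Quantum Stein's lemma reduces an optimization over measurements on arbitrarily many copies to a computation with two matrices. We ask what remains of this reduction when there is more than one alternative. Let $\rho$ be a state on $\mathbb C^d$ and let $\mathcal T=\{\sigma_1,\dots,\sigma_m\}$ be a set of full-rank states. The task is to decide between the following.

**Null hypothesis:** the state $\rho^{\otimes n}$.

**Alternative hypothesis:** one of the states $\sigma_i^{\otimes n}$, or equivalently any mixture of them.

A test $0\le M\le 1$ has the errors
$$\alpha_n(M):=\operatorname{Tr}[(1-M)\rho^{\otimes n}],\qquad \beta_n(M):=\max_i\operatorname{Tr}[M\sigma_i^{\otimes n}].$$
With natural logarithms throughout, the Stein exponent is
$$\zeta(\rho\|\mathcal T):=\lim_{\varepsilon\to0}\liminf_{n\to\infty}-\frac1n\log\min\{\beta_n(M):\alpha_n(M)\le\varepsilon\}.$$

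For $m=1$ this is the relative entropy $D(\rho\|\sigma_1)$ [1, 2], and for commuting states it is $\min_iD(\rho\|\sigma_i)$. Berta, Brandão and Hirche [3] gave a regularized formula for composite hypotheses and showed that the regularization cannot simply be dropped. Their theorem is stated for closed convex sets, and it holds for all closed sets [4, Theorem 3]. For finite $\mathcal T$ it reads (see Lemma A.1)
$$\zeta(\rho\|\mathcal T)=\lim_{n\to\infty}\frac{f_n}n=\sup_n\frac{f_n}n,\qquad f_n:=D\Big(\rho^{\otimes n}\Big\|\sum_{i=1}^m\sigma_i^{\otimes n}\Big).\tag{1}$$

The concluding section of [3] asks for further settings with single-letter solutions. Mosonyi, Szilágyi and Weiner [5] showed that $\min_iD(\rho\|\sigma_i)$ already fails for $m=2$. They obtained better single-copy bounds from operator geometric means, a method developed further in [6]. For convex families satisfying suitable tensor product axioms, there is a single-copy criterion for additivity [7], and there are approximation algorithms that are efficient in fixed dimension [8].

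These works leave open whether some other tractable expression gives (1). Our main result is a complexity-theoretic obstruction to every such expression. We call a matrix rational if its entries lie in $\mathbb Q[i]$; they are written in binary.

**Theorem 1.1.** *Let $\mathcal L$ be a language in PSPACE. There is a polynomial-time algorithm that, given a string $X$ and an integer $\Delta\ge1$ in unary, outputs an integer $r$ and two full-rank rational states $\sigma_1,\sigma_2$ such that, for the basis state $\rho=|1\rangle\langle1|$,*
$$X\in\mathcal L\ \Rightarrow\ \zeta(\rho\|\{\sigma_1,\sigma_2\})\le r-\Delta,\qquad X\notin\mathcal L\ \Rightarrow\ \zeta(\rho\|\{\sigma_1,\sigma_2\})\ge r.$$

Conversely, evaluating (1) at a polynomial block length matches this lower bound.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. If $\Lambda\ge1$ and $\sigma_i\ge e^{-\Lambda}1$ for all $i$, then for every state $\rho$ and every $n\ge2$,*
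$$0\le\zeta(\rho\|\mathcal T)-\frac{f_n}n\le C\Lambda d\sqrt{\frac{\log n}n}+\frac{\log m}n.\tag{2}$$
*For rational $\rho$ and full-rank rational $\sigma_i$, the exponent can be computed within additive error $\delta$ in space polynomial in $1/\delta$ and the input length.*

Thus, for full-rank alternatives, deciding whether $\zeta\ge r$ or $\zeta\le r-1$ is a PSPACE-complete promise problem, even when $m=2$. Hardness results are known for other asymptotic quantities, including channel capacities and entanglement measures [9, 10, 11]. In our problem the states are given explicitly, and for each fixed $n$ the number $f_n$ can be approximated in polynomial time. All of the hardness comes from the limit.

Theorem 1.1 has three restrictions. The dimension grows with the input, and the alternatives have exponentially small eigenvalues. The gap is additive. The set $\{\sigma_1,\sigma_2\}$ is not convex, and we make no hardness claim for convex $\mathcal T$.

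The proof replaces tests by plurisubharmonic (psh) functions, that is, upper semicontinuous functions that are subharmonic along holomorphic curves. The passage from polynomials to such functions goes back to Siciak [12], and for the way back we follow Demailly's use of $L^2$ extension [13]. The description of hulls by analytic discs and martingales is due to Poletsky [14] and to Bu and Schachermayer [15]. Our contribution is to make such discs simulate an interactive proof, and to enforce this with only two alternatives.

Section 2 proves Theorem 1.1. Section 3 draws consequences for finite-letter formulas, symmetric testing and operator means. Section 4 proves Theorem 1.2, and Section 5 lists open questions.

## 2. Proof of main result

We first state the link between exponents and psh functions and construct the states. We then prove the converse bound for $X\in\mathcal L$, followed by achievability for $X\notin\mathcal L$.

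### 2.1 Certificates

Let $\psi\in\mathbb C^d$ be a unit vector, and let $A_1,\dots,A_m$ satisfy $e^{-\Lambda}1\le A_i\le1$ with $\Lambda\ge1$. Put
$$\Sigma_n:=\sum_iA_i^{\otimes n},\qquad H_n:=-\log\Sigma_n,\qquad h_n:=\langle\psi^{\otimes n}|H_n|\psi^{\otimes n}\rangle,\qquad h:=\lim_n\frac{h_n}n.$$
The limit exists because $\Sigma_{n+n'}\le\Sigma_n\otimes\Sigma_{n'}$ makes $h_n$ superadditive.

An *$r$-certificate* is a psh function $u:\mathbb C^d\to[-\infty,\infty)$ such that, for all $x$, $\lambda$ and $i$,
$$u(\lambda x)=u(x)+\log|\lambda|^2,\qquad u(x)\le\log\|x\|^2,\qquad u(x)\le\log\langle x|A_i^{-1}|x\rangle-r.$$
We call $r$ *certified* if the supremum of $u(\psi)$ over all $r$-certificates is $0$.

**Proposition 2.1.** *(a) Every $r<h$ is certified.*

*(b) If $r$ is certified, then for all $n\ge2$,*
$$r\le\frac{h_n}n+C\Lambda\sqrt{\frac{d\log n}n}+\frac{\log m}n,$$
*where $C$ is an absolute constant. In particular, $r\le h$.*

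The proof is in Section 4 and does not depend on the rest of this section.

### 2.2 From interactive proofs to polynomial hulls

By IP = PSPACE (Lemma A.2), the string $X$ determines a game with $k\ge|X|$ rounds. In round $j$ a prover chooses $y_j\in\{\pm1\}$, and then a fair coin $c_j\in\{\pm1\}$ is tossed. A polynomial-time predicate accepts or rejects the transcript $\tau=(y_1,c_1,\dots,y_k,c_k)$. The optimal acceptance probability is $1$ if $X\in\mathcal L$, and at most $1/4$ otherwise.

By adding idle rounds we may assume that $k$ exceeds any constant depending on $\mathcal L$. We write $\operatorname{poly}(k)$ for polynomial bounds that depend only on $\mathcal L$.

Put $\ell:=2k+2$ and $\tau_j:=(y_1,c_1,\dots,y_j)\in\{\pm1\}^{2j-1}$. For $z_1,\dots,z_k$ on the unit circle, define a vector with $k$ blocks by
$$w(\tau,z):=\big(z_j\cdot(1,\tau_j)\big)_{j=1}^k\in\mathbb C^{k(k+1)}.$$
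Let
$$\mathcal G:=\{w(\tau,z):\ \tau\text{ is accepted and }c_j\operatorname{Re}(z_j^\ell)\ge0\text{ for all }j\}.$$
The next lemma says, in a robust form, that $0$ lies in the polynomially convex hull of $\mathcal G$ exactly when $X\in\mathcal L$.

**Lemma 2.2.** *(a) If $X\in\mathcal L$, then $\phi(0)\le\sup_{\mathcal G}\phi$ for every psh function $\phi$ on $\mathbb C^{k(k+1)}$.*

*(b) If $X\notin\mathcal L$, there are an integer $K=\operatorname{poly}(k)$ and a polynomial $P$ with $P(0)=1$ such that*
$$\log|P(w)|\le K\log(1+\|w\|^2)\quad\text{for all }w,\tag{3}$$
$$\log|P(w)|\le-1\quad\text{whenever }\operatorname{dist}(w,\mathcal G)\le1/K.\tag{4}$$

*Proof.* (a) Start at $0$ and follow a strategy that always wins. In round $j$ the strategy supplies $y_j$, and hence $\tau_j$. Move the $j$-th block along the disc $z_j(1,\tau_j)$, $|z_j|\le1$. By the maximum principle, $\phi$ is at least as large at some boundary point as at the centre. Go to this point and choose $c_j$ with $c_j\operatorname{Re}(z_j^\ell)\ge0$. After $k$ rounds we are in $\mathcal G$, and $\phi$ has not decreased.

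(b) Let $\operatorname{val}$ denote the optimal acceptance probability given a partial transcript, and put
$$\delta_j(\tau_j):=\tfrac12\big(\operatorname{val}(\tau_j,1)-\operatorname{val}(\tau_j,-1)\big)\in[-\tfrac12,\tfrac12].$$
The coin $c_j$ changes the value by $c_j\delta_j(\tau_j)$, and a move of the prover never increases it. Hence every accepted transcript satisfies
$$\sum_jc_j\delta_j(\tau_j)\ge\frac34.\tag{5}$$

We now majorize the coin by the real part of a polynomial. Consider the function on the unit circle that is $1$ on the closed right half, is $-1$ at angular distance at least $1/(4k)$ from that half, and is linear in between. Its mean is at most $1/(4k)$ and its Lipschitz constant is $8k$. By Jackson's theorem, some real trigonometric polynomial of degree at most $n_0=O(k^2)$ lies above it and within $1/(4k)$ of it. Removing the constant term gives a polynomial $\chi$ of degree at most $n_0$, with $\chi(0)=0$ and coefficients of modulus at most $4$, such that
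$$\operatorname{Re}\chi(z)\ge c-\frac1{2k}\qquad\text{if }|z|=1,\ c=\pm1,\ c\operatorname{Re}z\ge0.\tag{6}$$

Extend the positive and negative parts $\delta_j^\pm$ of $\delta_j$ multilinearly to $\mathbb C^{2j-1}$. Write the $j$-th block of a general $w$ as $(z_j,w_j')$, and set
$$Q(w):=\sum_{j=1}^k\Big(\delta_j^+(w_j'/z_j)\,\chi(z_j^\ell)+\delta_j^-(w_j'/z_j)\,\chi(-z_j^\ell)\Big).$$
Since $\chi(0)=0$ and $\ell>2j-1$, this is a polynomial. Its monomials have degrees between $\ell$ and $\ell n_0$, and the moduli of its coefficients sum to at most $2^{O(k)}$. By (5) and (6), $\operatorname{Re}Q\ge1/2$ on $\mathcal G$.

Put $\varrho:=1/(\ell n_0)$, and let $w$ be within $\varrho$ of $\mathcal G$. Each coordinate $y$ of $w_j'/z_j$ is then within $4\varrho$ of $\pm1$, so $\frac12(|1+y|+|1-y|)\le1+4\varrho$. The interpolation formula for multilinear extensions gives $|\delta_j^\pm(w_j'/z_j)|\le(1+4\varrho)^{2k}\le e^4$. Also $|\chi(\pm z_j^\ell)|\le4en_0$. Thus $|Q(w)|\le K_1$ for an integer $K_1=O(k^3)$.

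By the Schwarz lemma on complex lines, $\operatorname{Re}Q\ge1/4$ within distance $\varrho/(8K_1)$ of $\mathcal G$. There we have
$$\Big|1-\frac Q{4K_1^2}\Big|^2\le1-\frac1{16K_1^2}.$$
Hence $P:=(1-Q/(4K_1^2))^{32K_1^2}$ satisfies $P(0)=1$ and (4).

For (3), there is an absolute constant $c_0\in(0,1)$ such that $|Q(w)|\le2^{O(k)}\|w\|^{2k+2}\le\|w\|^2$ when $\|w\|\le c_0$. In that range $\log|P(w)|\le8\|w\|^2$. For $\|w\|\ge c_0$, the bounds on the degree and the coefficients give $\log|P(w)|\le\operatorname{poly}(k)(1+\log^+\|w\|)$. Together these imply (3). ∎

The reduction never computes $P$. It only needs the following description of $\mathcal G$ by linear equations.

**Lemma 2.3.** *One can compute in polynomial time an integer matrix $E$ and a rational matrix $B$, both with $N=\operatorname{poly}(k)$ columns and of norm at most $\operatorname{poly}(k)$, with two properties.*

1. *The only $\xi\in\{0,1\}^N$ with $E\xi=0$ and $\xi_1=0$ is $\xi=0$.*
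2. *Every point of $\mathcal G$ is within $2^{-k}$ of the set $\{B\xi:\xi\in\{0,1\}^N,\ E\xi=0,\ \xi_1=1\}$, and conversely.*

*Proof.* Restrict each $z_j$ to the roots of unity of order $4\ell\cdot4^k$. These include the endpoints of all arcs on which $\operatorname{Re}(z^\ell)$ has constant sign. Take a polynomial-size NAND circuit whose inputs are $\tau$ and the exponents of these roots. It checks the conditions defining $\mathcal G$, and prints the real and imaginary parts of $w(\tau,z)$ in two's complement, to accuracy $4^{-k}$. The total discretization error is $\operatorname{poly}(k)4^{-k}\le2^{-k}$.

Introduce a bit $\xi_1$, a bit for each wire, and a slack bit for each gate. For a gate with inputs $a,b$, output $c$ and slack $s$, impose $a+b+2c-s=2\xi_1$. When $\xi_1=1$, this can be solved for $s$ exactly if $c=\mathrm{NAND}(a,b)$. Require the accepting wire to equal $\xi_1$. Finally, give each wire or slack bit $a$ a companion bit $\bar a$ with $a+\bar a=\xi_1$, which ensures the first property. These equations form $E$. The printed vector is a linear function $B\xi$ of the bits, with bounded coefficients. ∎

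### 2.3 The two alternatives

Put $J:=2N+1$ and $\gamma:=k^{-c}$, where the integer $c$ depends only on $\mathcal L$ and is fixed in Section 2.5. Define the integers
$$L:=\frac{8JNk^2}\gamma,\quad\Gamma:=3L+\Delta+1,\quad T:=9L(3L+\Gamma),\quad R:=2NT+4L,\quad r:=R-3L.$$

Let $\mathcal X$ be the space of vectors
$$x=(x_0,w,a_1,b_1,\dots,a_N,b_N),\qquad x_0\in\mathbb C,\quad w\in\mathbb C^{k(k+1)},\quad a_j,b_j\in\mathbb C^J.$$
Its dimension is $d_0=\operatorname{poly}(k)$. Index the standard basis $e_l$ of $\mathbb C^J$ by $l\in\{-N,\dots,N\}$. With $\mathbf 1$ the all-ones vector, write
$$\hat a:=(a_{j,0})_{j=1}^N,\qquad\hat b:=(b_{j,0})_{j=1}^N,\qquad\xi(x):=\tfrac12(x_0\mathbf 1-\hat a),\qquad t_j:=\sum_la_{j,l}b_{j,l}.$$

**A one-parameter group.** With $\omega:=e^{2\pi i/J}$ and $z\ne0$, let
$$(U_z)_{l,l'}:=\frac1J\sum_{\kappa=-N}^Nz^\kappa\omega^{-\kappa(l-l')}.$$
This matrix is diagonal in the Fourier basis, with eigenvalues $z^\kappa$. It satisfies $U_{\omega^l}e_0=e_l$ and $U_z^{\mathsf T}=U_z^{-1}$. Let $g_z$ act by $U_z$ on each $a_j$ and $b_j$, and trivially on $x_0$ and $w$. Then $g_zg_{z'}=g_{zz'}$, and $g_z$ preserves every $t_j$. It is unitary for $|z|=1$ and positive definite for $z>0$.

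**An inner product.** Put $\theta_{j,j}:=e^{2L}$, $\theta_{j,-j}:=e^{-2L}$, and $\theta_{j,l}:=1$ otherwise. Define the Hermitian forms
$$\begin{aligned}q_0(x):={}&|x_0|^2+\|\hat a\|^2+\|\hat b\|^2+2\sum_j\sum_{l\ne0}\big(\theta_{j,l}^{-1}|a_{j,l}|^2+\theta_{j,l}|b_{j,l}|^2\big)\\&+\|\hat a-\hat b\|^2+\|E\xi(x)\|^2+\|w-B\xi(x)\|^2,\\q(x):={}&q_0(x)-\gamma|\xi_1(x)|^2.\end{aligned}$$
Directly from the definitions,
$$|\xi_1(x)|^2\le\tfrac12q_0(x),\qquad\|w\|^2\le\operatorname{poly}(k)\,q_0(x).\tag{7}$$
Since $L\ge k$, it follows that
$$e^{-3L}\|x\|^2\le q(x)\le e^{3L}\|x\|^2.\tag{8}$$

For $s\in(\mathbb C\setminus\{0\})^N$, let $x(w,s)$ be the point with $x_0=1$, $a_j=s_je_0$ and $b_j=s_j^{-1}e_0$. The point $x^\circ:=x(0,\mathbf 1)$ represents the trivial solution $\xi=0$ and has $q(x^\circ)=J$. Every other Boolean solution gives a point $x(B\xi,\mathbf 1-2\xi)$ with the smaller value $J-\gamma$.

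**The states.** Apply Gram–Schmidt with respect to $q$, starting from $x^\circ$. This gives an isomorphism $S:\mathcal X\to\mathbb C^{d_0}$ with $\|Sx\|^2=q(x)$ and $Sx^\circ=\sqrt J\,|1\rangle$. Set
$$A_1^0:=e^{-R}Sg_{e^{-2T}}S^\dagger,\qquad A_2^0:=e^{-R}Sg_{e^{2T}}S^\dagger.$$
By (8), their eigenvalues lie in $[e^{-2R},e^{-L}]$. All condition numbers involved are at most exponential in a polynomial of $k$ and $\Delta$. We can therefore compute, in polynomial time, rational Hermitian matrices $A_i$ with $A_i^0/e\le A_i\le A_i^0$. Writing $z_1:=e^T$ and $z_2:=e^{-T}$, we have
$$e^R\|g_{z_i}x\|^2\le\langle Sx|A_i^{-1}|Sx\rangle\le e^{R+1}\|g_{z_i}x\|^2.\tag{9}$$

Since $\operatorname{Tr}A_i\le d_0e^{-L}<1$, the matrices
$$\sigma_i:=A_i\oplus(1-\operatorname{Tr}A_i)$$
are full-rank states on $\mathbb C^{d_0+1}$. The subspace $(\mathbb C^{d_0})^{\otimes n}$ is invariant under both $\sigma_i^{\otimes n}$. By (1), $\zeta(|1\rangle\langle1|\,\|\{\sigma_1,\sigma_2\})$ is therefore the number $h$ of Section 2.1 for $\psi=|1\rangle$ and $A_1,A_2$.

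### 2.4 Converse

**Proposition 2.4.** *If $X\in\mathcal L$, then every $(r-\Delta)$-certificate $\tilde u$ satisfies $\tilde u(|1\rangle)\le-\gamma/(4J)$.*

*Proof.* Let $u:=\tilde u\circ S$. By (9),
$$u(x)\le\log q(x),\qquad u(x)\le\log\|g_{e^{\pm T}}x\|^2+\Gamma.\tag{10}$$
We use the maximum principle to carry the small values of $q$ at the accepting solutions back to $x^\circ$.

*Step 1: moving along the group.* We claim that
$$u(x)\le\log q(g_{z_0}x)+2\qquad\text{for all }x\ne0\text{ and }|z_0|=1.\tag{11}$$
Let $\phi(z):=u(g_zx)$ and $a:=\log q(g_{z_0}x)+1$. If $|z-z_0|\le e^{-4L}$, then $\|g_z-g_{z_0}\|\le2Ne^{-4L}$. By (8),
$$\sqrt{q(g_zx)}\le(1+2Ne^{-L})\sqrt{q(g_{z_0}x)},$$
so $\phi\le a$ on this disc. On the circles $|z|=e^{\pm T}$, (10) and (8) give
$$\phi(z)\le\log\|x\|^2+\Gamma\le a+3L+\Gamma.$$
Lemma A.3 now yields $\phi(1)\le a+(3L+\Gamma)(8L+\log6)/T\le a+1$, which is (11).

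*Step 2: moving each $s_j$ separately.* Fix $w\in\mathcal G$. By Lemma 2.3 there is a Boolean solution $\xi$ with $\xi_1=1$ and $\|w-B\xi\|\le2^{-k}$. Put $s^*:=\mathbf 1-2\xi\in\{\pm1\}^N$. If $|s_i-s_i^*|\le2^{-k}$ for all $i$, then $q(x(w,s))\le J-\gamma+\operatorname{poly}(k)2^{-k}\le J-\gamma/2$. Hence
$$u(x(w,s))\le\log J-\frac\gamma{2J}.\tag{12}$$

Suppose instead that $|s_j|=e^{\pm L}$ and that all other $|s_i|$ lie in $[\frac12,2]$. The map $g_{\omega^{\pm j}}$ moves all $a_i$ and $b_i$ to position $\pm j$. There the weight $\theta_{j,\pm j}$ exactly compensates for $|s_j|$, and all other weights are $1$. So $q(g_{\omega^{\pm j}}x(w,s))\le\operatorname{poly}(k)$, and (11) gives
$$u(x(w,s))\le k.\tag{13}$$

We show by induction on $j$ that
$$u(x(w,s))\le\log J-\frac\gamma{2J}+\frac{2jk^2}L$$
whenever $s_1=\dots=s_j=1$ and $|s_i-s_i^*|\le2^{-k}$ for $i>j$. The case $j=0$ is (12). For the inductive step, apply Lemma A.3 in the variable $s_j$. The previous case provides a nonnegative bound on the disc $|s_j-s_j^*|\le2^{-k}$, and (13) provides the bound $k$ on the circles $|s_j|=e^{\pm L}$. The loss is at most $k\log(6\cdot4^k)/L\le2k^2/L$.

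Taking $j=N$ and using the definition of $L$, we obtain
$$u(x(w,\mathbf 1))\le\log J-\frac\gamma{4J}\qquad\text{for all }w\in\mathcal G.$$

*Step 3: playing the game.* The function $w\mapsto u(x(w,\mathbf 1))$ is psh or identically $-\infty$. By Lemma 2.2(a), the last bound also holds at $w=0$. Since $\tilde u(|1\rangle)=u(x^\circ)-\log J$, the claim follows. ∎

### 2.5 Achievability

**Proposition 2.5.** *If $X\notin\mathcal L$, then there is an $r$-certificate that vanishes at $|1\rangle$.*

*Proof.* Take $P$ from Lemma 2.2(b) and define
$$u_0(x):=\frac12\log\Big(J\,\Big|x_0^2+2\sum_jt_j\Big|\Big)+\frac1J\log|x_0t_1\cdots t_N|,\qquad u(x):=u_0(x)+\gamma\log|P(w/x_0)|.$$
By (3), $x_0^{2K}P(w/x_0)$ is a polynomial. We require $2K\gamma<1/J$. Then $u$ is, up to a constant, a positive combination of logarithms of moduli of polynomials. So it is psh, with value $-\infty$ at $x_0=0$. Moreover,
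$$u(\lambda x)=u(x)+\log|\lambda|^2,\qquad u\circ g_z=u,\qquad u(x^\circ)=\log J.$$

It suffices to prove $u\le\log q$. Indeed, invariance and (8) then give $u(x)\le\log\|g_zx\|^2+3L$ for every $z$. By (9), $u\circ S^{-1}$ is the desired certificate.

By homogeneity we may take $x_0=1$, and we may assume $u_0(x)>-\infty$. Put $\nu:=1+2\sum_j|t_j|$. Using $\theta^{-1}|a|^2+\theta|b|^2\ge2|ab|$ in the definition of $q_0$, we get
$$q_0(x)-\nu\ge2\sum_j|t_j-\hat a_j\hat b_j|+\|\hat a-\hat b\|^2+\|E\xi(x)\|^2+\|w-B\xi(x)\|^2.\tag{14}$$
The weights $\theta_{j,l}$ have dropped out, so none of the estimates below depends on $L$.

Lemma A.4, applied to the $J$ numbers $1,t_1,t_1,\dots,t_N,t_N$, gives $u_0(x)\le\log\nu$. Thus
$$\eta:=\log q_0(x)-u_0(x)\ge0.$$
By (7) and $q_0\ge1$, we have $\log(q_0/q)\le\gamma\min\{1,2|\xi_1(x)|^2\}$. It therefore remains to show that
$$\gamma\Big(\log|P(w)|+\min\{1,2|\xi_1(x)|^2\}\Big)\le\eta.\tag{15}$$
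We distinguish two cases, using a sufficiently small threshold $\eta_0=1/\operatorname{poly}(k)$.

*Case $\eta\le\eta_0$.* Lemma A.4 gives $t_j=1+O(\sqrt{J\eta})$, and so $\nu\le2J$. Since $q_0\le e^\eta\nu$, each term on the right of (14) is $O(J\eta)$. As $|\hat a_j|\le\sqrt{q_0}=O(\sqrt J)$, we obtain $\hat a_j^2=1+O(J\sqrt\eta)$. Each $\hat a_j$ is therefore within $O(J\sqrt\eta)$ of a sign. Hence some $\xi^*\in\{0,1\}^N$ satisfies
$$\|\xi(x)-\xi^*\|+\|E\xi^*\|+\|w-B\xi^*\|\le\operatorname{poly}(k)\sqrt\eta.$$
We choose $\eta_0$ so that the right side is at most $1/(2K)$. Since $E$ is an integer matrix, $E\xi^*=0$.

If $\xi_1^*=1$, then $\operatorname{dist}(w,\mathcal G)\le1/(2K)+2^{-k}\le1/K$. By (4), the left side of (15) is at most $0$.

If $\xi_1^*=0$, then $\xi^*=0$. So $\|w\|^2$ and $|\xi_1(x)|^2$ are at most $\operatorname{poly}(k)\eta$. By (3), the left side of (15) is at most $\gamma\operatorname{poly}(k)\eta$.

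*Case $\eta>\eta_0$.* From $|t_j|\le\nu\le q_0$ we get
$$u_0(x)\le\frac12\log J+\Big(1-\frac1{2J}\Big)\log q_0(x),$$
that is, $\log q_0(x)\le2J\eta+J\log J$. By (3) and (7), the left side of (15) is at most $\gamma\operatorname{poly}(k)(1+\eta)$. Since $\eta>\eta_0$, this is again at most $\gamma\operatorname{poly}(k)\eta$.

None of these polynomials depends on $\gamma$. Hence (15) holds in all cases once the constant $c$ in $\gamma=k^{-c}$ is large enough. ∎

If $X\in\mathcal L$, then $r-\Delta$ is not certified by Proposition 2.4, so $\zeta\le r-\Delta$ by Proposition 2.1(a). If $X\notin\mathcal L$, then Propositions 2.5 and 2.1(b) give $\zeta\ge r$. This proves Theorem 1.1. ∎

## 3. Consequences and extensions

### 3.1 Finite-letter formulas

**Corollary 3.1.** *Fix $a\in\mathbb N$ and a rational-valued function $F$ computable in polynomial time. Suppose that for all full-rank rational $\sigma_1,\sigma_2$, the exponent $\zeta(|1\rangle\langle1|\,\|\{\sigma_1,\sigma_2\})$ is within $1$ of*
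$$\min_{y_1}\max_{y_2}\cdots F(\sigma_1,\sigma_2,y_1,\dots,y_a),$$
*where each $y_i$ ranges over the strings of a fixed polynomial length. Then PSPACE equals the polynomial hierarchy.*

*Proof.* Take $\Delta=3$ in Theorem 1.1. Then $X\in\mathcal L$ exactly when the displayed expression is at most $r-2$. This condition lies in the $a$-th level of the hierarchy. ∎

The corollary covers convex and non-convex optimizations over states, channels or measurements on boundedly many copies, with auxiliary systems of polynomial dimension. It requires only that the objective be efficiently computable and that polynomially many bits of precision suffice.

### 3.2 Symmetric hypothesis testing

The composite Chernoff exponent is
$$\operatorname{Ch}(\rho\|\mathcal T):=\liminf_{n\to\infty}-\frac1n\log\min_M\big(\alpha_n(M)+\beta_n(M)\big).$$
A conjectured pairwise formula for finite sets, discussed in [3], was refuted in [5].

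**Proposition 3.2.** *Approximating $\operatorname{Ch}(\rho\|\{\sigma_1,\sigma_2\})$ to inverse polynomial additive accuracy is PSPACE-hard. This holds for rational $\rho$ of rank two and rational alternatives that need not have full rank.*

*Proof.* Take the construction of Section 2 with $\Delta=4$. Choose a rational $p$ with $r':=-\log p\in[r-3,r-2]$. Add a basis vector $|{\perp}\rangle$ outside the supports of the $\sigma_i$, and let
$$\rho':=p|1\rangle\langle1|+(1-p)|{\perp}\rangle\langle{\perp}|.$$
An optimal test accepts whenever $|{\perp}\rangle$ occurs. The minimal total error is therefore $\min_M\big(p^n\alpha_n(M)+\beta_n(M)\big)$, where the errors refer to the original problem.

If $X\in\mathcal L$, then $\zeta<r'$. For some $\varepsilon>0$ and infinitely many $n$, every test has $\alpha_n>\varepsilon$ or $\beta_n\ge e^{-nr'}$. Hence $\operatorname{Ch}\le r'$.

If $X\notin\mathcal L$, then $h_n\ge n(r-\frac12)$ for large $n$. Let $\Pi_n$ be the spectral projector $\{H_n\ge n(r-1)\}$, and let $M_n$ be the rank-one projector onto $\Pi_n|1\rangle^{\otimes n}$. Lemma A.5 with $\Lambda=2R+1$ gives
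$$\alpha_n(M_n)\le e^{-n/(48\Lambda^2)},\qquad\beta_n(M_n)\le e^{-n(r-1)}.\tag{16}$$
Hence $\operatorname{Ch}\ge r'+1/(48\Lambda^2)$. ∎

### 3.3 Means of three operators

For a finite set $\mathcal R$ of positive operators, Frenkel, Mosonyi, Vrana and Weiner study
$$\mathcal C(\mathcal R):=\Big\{Y\ge0:\ \operatorname{Tr}[MY^{\otimes n}]\le\max_{A\in\mathcal R}\operatorname{Tr}[MA^{\otimes n}]\text{ for all }n\text{ and all tests }M\Big\}.$$
They ask for an efficiently verifiable description of this set [6, (I.16)–(I.17)]. For two operators they give one in terms of weighted geometric means. For three operators there is no polynomial-time criterion unless P = PSPACE.

**Proposition 3.3.** *Deciding whether $Y\in\mathcal C(\mathcal R)$ is PSPACE-hard, even for $\mathcal R$ consisting of three positive definite rational matrices and rational $Y$ of rank one.*

*Proof.* Keep the notation of the previous proof. On $\mathbb C^{d_0}$, let $\mathcal R:=\{1,A_1/p,A_2/p\}$ and $Y:=(1+\frac\gamma{4J})|1\rangle\langle1|$.

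Suppose $X\in\mathcal L$. For a test $M\ne0$, put $\mu:=\max_{A\in\mathcal R}\operatorname{Tr}[MA^{\otimes n}]$. Since $|x\rangle\langle x|\le\langle x|A^{-1}|x\rangle A$, the function
$$x\mapsto\frac1n\log\frac{\langle x^{\otimes n}|M|x^{\otimes n}\rangle}\mu$$
is an $r'$-certificate, and hence an $(r-4)$-certificate. Proposition 2.4 gives $\operatorname{Tr}[MY^{\otimes n}]\le\mu$. Thus $Y\in\mathcal C(\mathcal R)$.

If $X\notin\mathcal L$, the tests in (16) have $\mu=1$, while $\operatorname{Tr}[M_nY^{\otimes n}]\to\infty$. Thus $Y\notin\mathcal C(\mathcal R)$. ∎

## 4. Speed of convergence

We now prove Proposition 2.1 and Theorem 1.2. A test on very many copies yields a certificate, and $L^2$ extension turns that certificate into a test on few copies.

### 4.1 Proof of Proposition 2.1

(a) Let $r<h$, and let $\Pi_n:=\{H_n\ge nr\}$. Then $\Pi_nA_i^{\otimes n}\Pi_n\le e^{-nr}1$, so
$$\|\Pi_nx^{\otimes n}\|^2\le e^{-nr}\langle x|A_i^{-1}|x\rangle^n.$$
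Thus $\frac1n\log\|\Pi_nx^{\otimes n}\|^2$ is an $r$-certificate. By Lemma A.5, its value at $\psi$ tends to $0$.

(b) A certified $r$ satisfies $r\le\Lambda$, and $h_n\ge-\log m$. We may therefore assume $n\ge3$ and $n\ge d\log n$, since the claim is otherwise trivial.

Choose an $r$-certificate with $u(\psi)\ge-1/n$. Apply Lemma A.6 to $nu$ on the ball of radius $3$ about $\psi$, which contains the ball of radius $2$ about $0$. We obtain a holomorphic $F$ with
$$F(\psi)=1,\qquad\int_{\|x\|<2}|F|^2e^{-nu}\le e\,9^dV,$$
where $V$ is the volume of the unit ball.

Expand $F=\sum_kF_k$ into homogeneous polynomials. They are orthogonal for this weight, because $u$ is invariant under phases. Put $j:=k+d-n$, and let $I_k$ be the average of $|F_k|^2e^{-nu}$ over the unit sphere. Polar coordinates give
$$2d\,I_k\int_0^2t^{2j-1}\,dt\le e\,9^d.$$
Hence $F_k=0$ for $j\le0$, and $I_k\le e\,9^dj\,4^{-j}$ for $j\ge1$.

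Since $\sum_kF_k(\psi)=1$, there is a $j\ge1$ with $|F_k(\psi)|\ge1/(j(j+1))$. Fix it, and write $F_k(x)/F_k(\psi)=\langle v|x^{\otimes k}\rangle$ with $v$ in the symmetric subspace. That subspace has dimension
$$d_k=\binom{n+j-1}{d-1}\le n^{d-1}\Big(1+\frac1n\Big)^{n+j-1}\le e\,n^{d-1}\Big(\frac32\Big)^j.$$
Consequently,
$$W:=\frac{d_kI_k}{|F_k(\psi)|^2}=O\big((9n)^d2^{-j}\big).\tag{17}$$

For positive definite $A$, the average over unit vectors $x$ satisfies
$$\mathbb E\,\frac{|\langle v|x^{\otimes k}\rangle|^2}{\langle x|A^{-1}|x\rangle^{k+d}}=\frac{\det A}{d_k}\langle v|A^{\otimes k}|v\rangle.$$
To see this, integrate $|\langle v|x^{\otimes k}\rangle|^2e^{-\langle x|A^{-1}|x\rangle}$ in polar coordinates, before and after the substitution $x=A^{1/2}y$.

On the sphere we have $e^{-nu}\ge1$. Since $A_i\le1$ and $k+d>n$, we also have $e^{-nu}\ge e^{nr}\langle x|A_i^{-1}|x\rangle^{-k-d}$ there. Applying the identity with $A=1$ and $A=A_i$ gives
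$$1\le\|v\|^2\le W,\qquad\langle v|\Sigma_k|v\rangle\le m\,e^{d\Lambda-nr}W.\tag{18}$$
By (17) and (18), both $j$ and $\log(4W)$ are $O(d\log n)$. In particular, $|k-n|=O(d\log n)$ and $1\le k=O(n)$.

Let $s:=\sqrt{12k\log(4W)}$ and $\Pi:=\{H_k\le h_k+\Lambda s\}$. Lemma A.5 gives $\|(1-\Pi)\psi^{\otimes k}\|^2\le1/(4W)$. By Cauchy–Schwarz,
$$1=\langle v|\psi^{\otimes k}\rangle\le\frac12+\langle v|\Sigma_k|v\rangle^{1/2}e^{(h_k+\Lambda s)/2}.$$
With (18), this yields
$$nr\le h_k+\Lambda s+d\Lambda+\log(4mW).$$
Finally, $|h_k-h_n|\le\Lambda|k-n|$ by (19) below, and $d\log n\le\sqrt{nd\log n}$. Dividing by $n$ proves the claim. ∎

### 4.2 Proof of Theorem 1.2

Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ purify $\rho$, and put $A_i:=\sigma_i\otimes1$. Then $f_n=h_n+n\operatorname{Tr}[\rho\log\rho]$, so $\zeta-f_n/n=h-h_n/n$. Proposition 2.1 in dimension $d^2$, with $r\uparrow h$, gives the upper bound in (2). The lower bound is part of (1).

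For full-rank rational inputs, the least eigenvalue of $\sigma_i$ is at least $\det\sigma_i$. We may thus take $\Lambda$ linear in the input length. By (2), it suffices to approximate $f_n$ for a polynomially large $n$. The entropy of $\rho$ can be approximated in polynomial time.

For the remaining term, put $Z:=1-\frac1m\sum_i\sigma_i^{\otimes n}$. Then $0\le Z\le(1-e^{-n\Lambda})1$ and
$$-\operatorname{Tr}\Big[\rho^{\otimes n}\log\sum_i\sigma_i^{\otimes n}\Big]=-\log m+\sum_{j\ge1}\frac1j\operatorname{Tr}[\rho^{\otimes n}Z^j].$$
Exponentially many terms of the series suffice. The matrices have exponential size, and each entry is computable in polynomial time. Iterated sums and products of rational matrices are in logspace-uniform NC, so the truncated series is computed by uniform circuits of polynomial depth. It is therefore computable in polynomial space [16]; see [17] for this standard argument. ∎

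**Remark 4.1.** The dependence on $n$ in (2) is optimal up to the factor $\sqrt{\log n}$. Take the maximally mixed qubit state $\rho$, with $\sigma_1=\operatorname{diag}(\frac13,\frac23)$ and $\sigma_2=\operatorname{diag}(\frac23,\frac13)$. If $Y_n$ counts the heads in $n$ fair coin tosses, then $n\zeta-f_n=(\log2)\,\mathbb E|Y_n-n/2|+O(1)=\Theta(\sqrt n)$.

## 5. Conclusion

For finite sets of full-rank alternatives, the regularized formula of [3] is optimal at the level of complexity classes. It can be approximated in polynomial space, and approximating the exponent within an additive constant is PSPACE-hard as soon as there are two alternatives.

Our construction leaves two questions open. First, it needs exponentially ill-conditioned alternatives. We do not know the complexity, at inverse polynomial accuracy, when all their eigenvalues are at least inverse polynomial. Second, testing each of two alternatives on half of the copies shows that $\min_iD(\rho\|\sigma_i)$ approximates the Stein exponent within a factor of two. We do not know whether approximation within some smaller constant factor is PSPACE-hard.

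## Appendix A. Some lemmas

We begin with the finite case of the formula of [3].

**Lemma A.1.** *Equation (1) holds for every finite set of full-rank alternatives.*

*Proof.* Let $\Sigma_n:=\sum_i\sigma_i^{\otimes n}$. Since $\Sigma_{n+n'}\le\Sigma_n\otimes\Sigma_{n'}$, the sequence $f_n$ is superadditive, so the limit equals the supremum. If $\alpha_n(M)\le\varepsilon$, data processing for the state $\Sigma_n/m$ gives
$$-(1-\varepsilon)\log\beta_n(M)\le f_n+\log(2m),$$
which is the converse. For achievability, apply quantum Stein's lemma to $\rho^{\otimes k}$ and $\Sigma_k/m$. Since $\sigma_i^{\otimes kn}\le\Sigma_k^{\otimes n}$, the resulting tests achieve the rate $f_k/k$ against every $\sigma_i$. ∎

We use IP = PSPACE with public coins and perfect completeness [18, 19]. Messages are split into single bits by inserting idle moves.

**Lemma A.2.** *For every $\mathcal L\in\mathrm{PSPACE}$ there are a polynomial $k=k(|X|)\ge|X|$ and a polynomial-time predicate $\operatorname{acc}$ such that*
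$$\max_{y_1}\mathbb E_{c_1}\cdots\max_{y_k}\mathbb E_{c_k}\operatorname{acc}(X,y_1,c_1,\dots,y_k,c_k)$$
*equals $1$ if $X\in\mathcal L$, and is at most $1/4$ otherwise. Here $y_j\in\{\pm1\}$, and the $c_j$ are independent uniform signs.*

The next lemma is a two-constants estimate on a wide annulus.

**Lemma A.3.** *Let $\phi$ be subharmonic on $\mathbb C\setminus\{0\}$, or identically $-\infty$. Let $|z_0|=1$, $0<\delta\le\frac12$, $L\ge2$ and $b\ge0$. If $\phi\le a$ on the disc $|z-z_0|\le\delta$ and $\phi\le a+b$ on the circles $|z|=e^{\pm L}$, then*
$$\phi(1)\le a+\frac bL\log\frac6{\delta^2}.$$

*Proof.* The function $G(z):=\log\frac{3|z-z_0|^2}{2\delta^2|z|}$ is harmonic away from $0$ and $z_0$. It is nonnegative on $|z-z_0|=\delta$ and at least $L$ on both circles. By the maximum principle, $\phi\le a+bG/L$ on the annulus with the disc removed. Either $1$ lies in the disc, or we conclude from $G(1)\le\log(6/\delta^2)$. ∎

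We also need a stable form of the triangle and arithmetic–geometric mean inequalities.

**Lemma A.4.** *Let $\lambda_1=1,\lambda_2,\dots,\lambda_J$ be nonzero complex numbers with nonzero sum. Put $\nu:=\sum_i|\lambda_i|$ and*
$$\eta:=\log\nu-\frac12\log\Big(J\Big|\sum_i\lambda_i\Big|\Big)-\frac1{2J}\sum_i\log|\lambda_i|.$$
*Then $\eta\ge0$. If $J\eta$ is below an absolute constant, then $|\lambda_i-1|=O(\sqrt{J\eta})$ for all $i$.*

*Proof.* Put $\mu:=\nu/J$ and $y_i:=|\lambda_i|/\mu$. Then
$$\eta=\frac12\log\frac\nu{|\sum_i\lambda_i|}+\frac1{2J}\sum_i(y_i-1-\log y_i),$$
and every term is nonnegative. Since $y-1-\log y\ge(\sqrt y-1)^2$, we get $y_i=1+O(\sqrt{J\eta})$. With $\vartheta:=\arg\sum_i\lambda_i$,
$$\sum_i\frac{\big|e^{-i\vartheta}\lambda_i-|\lambda_i|\big|^2}{2|\lambda_i|}=\nu-\Big|\sum_i\lambda_i\Big|\le2\eta\nu.$$
Thus $\lambda_i=\mu e^{i\vartheta}(1+O(\sqrt{J\eta}))$ for all $i$. Dividing by $\lambda_1=1$ finishes the proof. ∎

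The following concentration bound uses the site-by-site replacement argument behind the quantum Wasserstein distance of De Palma, Marvian, Trevisan and Lloyd [20]. See [21] for related inequalities.

**Lemma A.5.** *In the setting of Section 2.1, measure $H_n$ in the state $\psi^{\otimes n}$. For $s\ge0$, the outcome exceeds $h_n+\Lambda s$ with probability at most $e^{-s^2/(12n)}$. The same bound holds for outcomes below $h_n-\Lambda s$.*

*Proof.* Write $\Sigma:=\Sigma_n$ and $\Psi:=\psi^{\otimes n}$. Let $\Sigma_{(j)}$ act as the identity on site $j$ and as $\Sigma_{n-1}$ on the other sites. By operator monotonicity of the logarithm,
$$e^{-\Lambda}\Sigma_{(j)}\le\Sigma\le\Sigma_{(j)},\qquad0\le H_n+\log\Sigma_{(j)}\le\Lambda1.\tag{19}$$
By the Löwner–Heinz inequality, $G(z):=\Sigma_{(j)}^{-z}\Sigma^z$ has norm at most $e^{1/2}$ for $|z|\le1/(2\Lambda)$. The Schwarz lemma gives $\|G(z)-1\|\le6\Lambda|z|$ there.

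For real $|t|\le1/\Lambda$, let $v$ be the unit vector proportional to $\Sigma^{-t/2}\Psi$. The vector $G(t/2)v$ has the factor $\psi$ on site $j$. Hence
$$\|(1-|\psi\rangle\langle\psi|_j)v\|\le3\Lambda|t|.$$
Let $\mathcal N_j$ be the channel that resets site $j$ to $\psi$. The state $|v\rangle\langle v|$ is within $6\Lambda|t|$ in trace norm of a fixed point of $\mathcal N_j$. So $\mathcal N_j$ changes it by at most $12\Lambda|t|$.

Now reset all sites in turn. The channels commute and contract the trace norm, so the $j$-th increment has trace norm at most $12\Lambda|t|$. Its partial trace over site $j$ vanishes. By (19), it changes the expectation of $H_n$ by at most $6\Lambda^2|t|$. Therefore $|\langle v|H_n|v\rangle-h_n|\le6n\Lambda^2|t|$.

Since $\langle v|H_n|v\rangle$ is the derivative in $t$ of $\log\langle\Psi|e^{tH_n}|\Psi\rangle$, integration gives
$$\log\langle\Psi|e^{tH_n}|\Psi\rangle\le th_n+3n\Lambda^2t^2.$$
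For $s\le n$, Markov's inequality with $t=\pm s/(6n\Lambda)$ proves the claim. For $s>n$ the probabilities vanish, because the spectrum of $H_n$ lies in an interval of length $n\Lambda$. ∎

Finally, we use the Ohsawa–Takegoshi extension theorem [22] from the centre of a ball, with its optimal constant [23, 24, 25].

**Lemma A.6.** *Let $\varphi$ be psh on an open ball $\Omega\subset\mathbb C^d$ with centre $a$, and suppose $\varphi(a)>-\infty$. Then there is a holomorphic function $F$ on $\Omega$ with $F(a)=1$ and*
$$\int_\Omega|F|^2e^{-\varphi}\le\operatorname{vol}(\Omega)\,e^{-\varphi(a)}.$$
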